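# Gaussian process classification from signs: a critical dimension for the Matérn range

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachoc, Helbert and Picheny model the failures of a computer code by the sign of a latent Gaussian process, whose parameters they fit by maximum likelihood. We study how much any such fit can achieve on a cube of dimension $d$, for an isotropic Matérn process of known smoothness $\nu$. When $d\le4$, all means and ranges give equivalent laws for the sign process, so no estimator is consistent under any sequential design. This includes $d=4$, where the values of the process do determine the range. When $d\ge5$ and $\nu>1$, distinct ranges give orthogonal laws on the event that both signs occur. For $d=5$ and $\nu\ge1$, no estimator attains a polynomial rate. Finally, for the tensorized Matérn $5/2$ kernel with a common range, orthogonality on the same event already holds for $d\ge3$.

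## 1 Introduction

In Bayesian optimization with crash constraints, the inputs where a code runs successfully have to be learned from binary outcomes. Bachoc, Helbert and Picheny [5] represent this set as $\{Z>0\}$, for a stationary Gaussian process $Z$. In spatial statistics this is known as a clipped Gaussian field [8]. They estimate the mean and correlation parameters of $Z$ by maximizing an orthant probability. Their convergence theorem treats these parameters as known, and their experiments show that the estimates remain poor. We ask whether a better estimator, a better design or a larger budget could remove this difficulty.

For observed *values* of an isotropic Matérn field on a bounded domain, the answer depends on the dimension. When $d\le3$, Zhang [15] showed that a change of range can be compensated by a change of variance, giving equivalent laws. Anderes [1] proved orthogonality for $d\ge5$. Orthogonality for $d=4$ was proved by Bolin and Kirchner [7] for fields with Dirichlet boundary conditions, and by Pillai [12] for stationary fields.

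Signs do not see the variance, so Zhang's theorem immediately gives equivalence of the sign processes for $d\le3$. For $d\ge4$ these results give no answer, because taking signs can destroy orthogonality. The sign process is not Gaussian, and its information lies on a random set, the zero set of $Z$. Level sets have been used to estimate anisotropy [3, 6], but we know of no earlier equivalence or orthogonality result for the sign processes in these dimensions.

We prove that, for $\nu>1$, **the critical dimension for signs is five**, whereas it is four for values. More generally, consider a regular perturbation of the spectral density of relative size $|\omega|^{-\kappa}$. The classical sufficient condition for equivalence of the fields is $2\kappa>d$ [13]. For their signs, when $\nu>1$, the condition becomes $2\kappa>d-1$, and we show that it is sharp, including at the endpoint. We also obtain a lower bound on the estimation error that holds for all sequential designs.

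Section 2 sets up the model, and Section 3 states the main results. Section 4 applies them to estimation. Section 5 treats the tensorized kernel of the simulations in [5], and Section 6 concludes. The appendices contain the proofs.

## 2 The sign model

### 2.1 Latent process

Let $\mathcal D=[0,1]^d$, and let $\mathcal D_0$ be the set of rational points of its interior. Fix $\nu>0$, and put $s=\nu+d/2$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The process $Z$ is continuous, stationary and Gaussian on $\mathbb R^d$, with mean $\mu$ and covariance $\int e^{i\omega\cdot x}f(\omega)\,d\omega$. Except in Section 5, we assume
$$c\langle\omega\rangle^{-2s}\le f(\omega)\le C\langle\omega\rangle^{-2s}.\tag{1}$$
Here and below, $c$ and $C$ are positive constants that may change from line to line.

The isotropic Matérn model with inverse range $\alpha>0$ is
$$f_\alpha(\omega)=(\alpha^2+|\omega|^2)^{-s}.\tag{2}$$
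Normalizing $Z$ to unit variance, as in [5], only rescales $\mu$.

Write $S(x)=\mathbf 1_{Z(x)>0}$. The *sign process* is $S=(S(x))_{x\in\mathcal D_0}$, and $\mathcal M$ is the event that $S$ is not constant. Constant signs have positive probability under every parameter, so parameters can only be identified on $\mathcal M$. Two sign laws are *orthogonal on $\mathcal M$* if their restrictions to $\mathcal M$ are mutually singular.

### 2.2 Sequential designs and likelihood

Let $U$ be a random element independent of $Z$, with a fixed law. In a *sequential design*, each $X_n\in\mathcal D$ is a measurable function of $U,S(X_1),\dots,S(X_{n-1})$. The data after $n$ steps are $U,S(X_1),\dots,S(X_n)$. Letting $U$ contain the objective function covers the algorithm of [5], with or without refitting. The likelihood of the data is the orthant probability maximized in [5].

Given $U$, each $X_n$ takes finitely many values, so $Z(X_n)\ne0$ a.s. By continuity, the data are therefore a.s. a function of $(U,S)$ that does not depend on the parameters. Conversely, when the design is dense, the infinite data sequence a.s. determines $S$.

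## 3 Equivalence and orthogonality

Let $\mathbb P_0$ and $\mathbb P_1$ correspond to arbitrary means and to densities $f_0,f_1$ satisfying (1). Put $g=f_1-f_0$ and
$$d_*=d-\min(\nu,1).$$

**Theorem 1.** *Assume that $g$ is smooth and that, for every multi-index $a$,*
$$|\partial^a g(\omega)|\le C_a\langle\omega\rangle^{-2s-\kappa-|a|}.\tag{3}$$
*If $2\kappa>d_*$, then the laws of $S$ under $\mathbb P_0$ and $\mathbb P_1$ are equivalent.*

The proof, in Appendix A.1, computes the signs while reading only the wavelet coefficients near the zero set. About $2^{jd_*}$ coefficients are read at level $j$, and each costs at most $C2^{-2\kappa j}$ in relative entropy.

**Theorem 2.** *Assume that $\nu>1$, that $|\omega|^{2s}f_i(\omega)\to1$ as $|\omega|\to\infty$ for $i=0,1$, and that*
$$g(\omega)\ge c\langle\omega\rangle^{-2s-\kappa}.\tag{4}$$
*If $0<2\kappa\le d-1$, then the laws of $S$ under $\mathbb P_0$ and $\mathbb P_1$ are orthogonal on $\mathcal M$.*

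The proof is in Appendix A.2. The roughness of the boundary of $\{Z>0\}$ reveals the slope of $Z$ across it. The Kac–Rice formula then lets us compare the two laws of boundary positions and slopes, one point at a time.

For the model (2) and $\alpha_1<\alpha_0$, we have
$$f_{\alpha_1}(\omega)-f_{\alpha_0}(\omega)=s\int_{\alpha_1^2}^{\alpha_0^2}(t+|\omega|^2)^{-s-1}\,dt.\tag{5}$$
Thus (3) and (4) hold with $\kappa=2$, which gives the following.

**Corollary 1.** *In the model (2), take two distinct ranges and arbitrary means.*

1. *If $d\le4$, the two sign laws are equivalent, for every $\nu>0$.*
2. *If $d\ge5$ and $\nu>1$, they are orthogonal on $\mathcal M$.*

## 4 Consequences for estimation

**Corollary 2.** *Consider the model (2) and any sequential design.*

1. *Let $d\le4$, and take two parameter pairs with distinct ranges. No estimator of $\alpha$ converges in probability on $\mathcal M$ to the true value under both.*
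2. *In every dimension, the same holds for estimators of $\mu$, for two pairs with equal ranges and distinct means.*
3. *Let $d\ge5$ and $\nu>1$, and let the design be a.s. dense. Maximize the likelihood over a finite set of pairs $(\mu,\alpha)$ containing the true one. Then, a.s. on $\mathcal M$, the estimate of $\alpha$ is eventually correct.*

Even when the range is identifiable, it can only be learned slowly.

**Theorem 3.** *Consider the model (2) with $\mu=0$, $d\ge5$ and $\nu>0$. Fix $\alpha>0$ and $\rho>\frac12-\frac2{d_*}$. The total variation distance between the laws of the data after $n$ steps under $\alpha$ and under $\alpha+n^{-\rho}$ tends to zero, uniformly over sequential designs.*

Hence every estimator has error at least $n^{-\rho}/2$, with probability at least $1/2-o(1)$, under one of these two parameters. For $d=5$ and $\nu\ge1$, this holds for every $\rho>0$. Theorem 3 is proved in Appendix A.1 and Corollary 2 in Appendix A.3.

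## 5 The tensorized kernel

The simulations in [5, Section 5] use the covariance
$$k_\alpha(x)=\prod_{m=1}^d k(\alpha x_m),\qquad k(t)=(1+|t|+t^2/3)e^{-|t|}.\tag{6}$$
This kernel does not satisfy (1). Product kernels are known to be easier to identify from values [14], and the same turns out to be true from signs. Let $\mathcal T$ be the event that some line parallel to an axis contains three points of $\mathcal D_0$ with alternating signs.

**Proposition 1.** *For the kernel (6), take two distinct values of $\alpha$ and arbitrary means. The two sign laws are orthogonal on $\mathcal T$ if $d=2$, and on $\mathcal M$ if $d\ge3$.*

The proof is in Appendix A.3.

## 6 Conclusion

For isotropic Matérn classifiers in dimension at most four, no choice of estimator or design makes the range estimate consistent. For $\nu>1$, the underlying obstruction disappears on $\mathcal M$ exactly at dimension five.

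Several questions remain open. We have not proved orthogonality for $\nu\le1$ and $d\ge5$, consistency of maximum likelihood over a continuum of parameters, or sharpness of the exponent in Theorem 3 for $d\ge6$. The tensorized planar case outside $\mathcal T$ is also open.

## A Proofs

Under (1), the Cameron–Martin space is $H^s(\mathbb R^d)$, which contains a function equal to $1$ on $\mathcal D$. Changing the mean therefore gives an equivalent law on $\mathcal D$. In A.1 and A.2 we take both means to be zero.

### A.1 Proofs of Theorems 1 and 3

Fix an orthonormal basis of compactly supported real $C^N$ wavelets, with $N$ large. Write
$$\psi_\lambda(x)=2^{jd/2}\psi(2^j(x-x_\lambda)),\qquad j=|\lambda|\ge0,\quad x_\lambda\in2^{-j}\mathbb Z^d.$$
The function $\psi$ belongs to a finite family. Its moments of order less than $N$ vanish, except for the scaling function, which occurs only at level $0$.

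We use two standard facts [11]. The expansion of a continuous function, summed level by level, converges pointwise. Also, $\|\sum a_\lambda2^{s|\lambda|}\psi_\lambda\|_{H^{-s}}^2\asymp\sum a_\lambda^2$.

Keep only the indices whose wavelet support meets $\mathcal D$. Let $\xi_\lambda=2^{s|\lambda|}\int Z\psi_\lambda$, and let $\Gamma_i$ be the covariance of $\xi$ under $\mathbb P_i$. By (1),
$$cI\le\Gamma_i\le CI.\tag{7}$$
For indices of levels $j$ and $j'$, set
$$w_{\lambda\lambda'}=2^{-(d+1)|j-j'|}\big(1+2^{\min(j,j')}|x_\lambda-x_{\lambda'}|\big)^{-(d+1)}.$$
Then $\sup_\lambda\sum_{\lambda'}w_{\lambda\lambda'}<\infty$. Appendix B shows that $K=\Gamma_1-\Gamma_0$ satisfies
$$|K_{\lambda\lambda'}|\le\delta\,2^{-\kappa\max(j,j')}w_{\lambda\lambda'}^2,\qquad\delta=C\max_{|a|\le2d+2}C_a.\tag{8}$$

Relative entropy bounds for explorations of independent variables are familiar, for instance in percolation [9]. The next lemma reduces our correlated coefficients to that situation.

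**Lemma 1.** *Suppose that $\delta$ is small enough in terms of the constants in (7). Read the coefficients in successive finite batches, each chosen as a function of $U$ and the values already read. The relative entropy of the resulting transcript under $\mathbb P_i$, with respect to $\mathbb P_{1-i}$, is at most*
$$C\delta^2\,\mathbb E_i\sum_{\lambda\text{ read}}2^{-2\kappa|\lambda|}.$$

*Proof.* By (7), we can fix $a>0$ so that
$$\Gamma_0-\operatorname{diag}\Big(a\sum_{\lambda'}w_{\lambda\lambda'}\Big)$$
is nonnegative definite. Let $V$ be a centered Gaussian family with this covariance.

For each unordered pair $e=\{\lambda,\lambda'\}$, including singletons, introduce an independent centered Gaussian block $V_e\in\mathbb R^e$. Under model $0$ its covariance is $aw_eI$. Under model $1$ we add $K_{\lambda\lambda'}$ to the two off-diagonal entries, or to the only entry if $e$ is a singleton. For $\delta\le a/2$, this matrix is positive definite. Under model $i$, the family
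$$V(\lambda)+\sum_{e\ni\lambda}V_e(\lambda)$$
has covariance $\Gamma_i$, so we may use it as $\xi$.

By (8), the eigenvalues of one block covariance relative to the other differ from $1$ by at most $C\delta2^{-\kappa\max(j,j')}w_e$, and they lie in $[1/2,2]$. The relative entropy of the block is bounded by a constant times the square of this quantity. All blocks containing $\lambda$ thus contribute at most $C\delta^22^{-2\kappa|\lambda|}$.

Reveal $(U,V)$ first, at no cost. When $\lambda$ is read, reveal all blocks containing it. Each batch has countably many possible values and is determined by what has been revealed. The newly revealed blocks therefore have, conditionally, their original product law. The chain rule and data processing give the bound for finitely many batches. Monotone convergence of relative entropy gives it for the whole transcript. □

**Lemma 2.** *Fix $0<\gamma<\min(\nu,1)$ and $T\ge1$. There is a rule which, for $x\in\mathcal D$, reads at most $C$ coefficients per level and returns a label $\widehat S_T(x)$. It terminates whenever $Z(x)\neq0$. Under either model:*

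1. *With probability at least $1-Ce^{-cT^2}$, we have $\widehat S_T(x)=S(x)$ for all $x\in\mathcal D$.*
2. *The expected number of level-$j$ coefficients read for at least one $x$ is at most $CT(j+1)2^{(d-\gamma)j}$.*

*Proof.* Let $T^*=\sup_\lambda2^{-(\nu-\gamma)|\lambda|}|\xi_\lambda|$. A union bound and (7) give $\mathbb P_i(T^*>t)\le Ce^{-ct^2}$.

Level $j$ of the expansion of $Z$ has supremum at most $CT^*2^{-\gamma j}$ and Lipschitz constant at most $CT^*2^{(1-\gamma)j}$. If $Z_j$ denotes the sum up to level $j$, it follows that on $\mathcal D$
$$|Z-Z_j|\le C_1T^*2^{-\gamma j},\qquad|Z(x)-Z(x')|\le CT^*|x-x'|^\gamma.\tag{9}$$

For $j=0,1,\dots$, read the level-$j$ coefficients whose supports contain $x$. Stop once $|Z_j(x)|>C_1T2^{-\gamma j}$, and return $\mathbf 1_{Z_j(x)>0}$. If the rule never stops, then $Z(x)=0$, and we return $0$. By (9), all answers are correct when $T^*\le T$. This proves Part 1.

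Fix a point $x'_\lambda\in\mathcal D\cap\operatorname{supp}\psi_\lambda$. If an index $\lambda$ of level $j\ge1$ is read for some $x$, the rule did not stop at level $j-1$. Then (9) gives $|Z(x'_\lambda)|\le C(T+T^*)2^{-\gamma j}$. Since $Z(x'_\lambda)$ has a bounded density, this event has probability at most
$$\mathbb P_i\big(T^*>T(j+1)\big)+CT(j+1)2^{-\gamma j}\le CT(j+1)2^{-\gamma j}.$$
There are $O(2^{dj})$ indices at level $j$, which proves Part 2. □

*Proof of Theorem 1.* The densities $f_0+tg$, $0\le t\le1$, satisfy (1) uniformly. By subdividing $[0,1]$ and using transitivity of equivalence, we may assume that $\delta$ is small enough for Lemma 1.

Choose $\gamma$ in Lemma 2 with $2\kappa>d-\gamma$. Run the rule on all of $\mathcal D_0$ simultaneously, level by level. The relative entropy between the two laws of $\widehat S_T$ is at most
$$CT\sum_{j\ge0}(j+1)2^{(d-\gamma-2\kappa)j}\le CT.$$

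Suppose that $\mathbb P_0(S\in B)=0$. Then $\mathbb P_0(\widehat S_T\in B)\le Ce^{-cT^2}$. Apply the inequality $P(B)\log(1/Q(B))\le\mathrm{KL}(P\|Q)+\log2$ to the two laws of $\widehat S_T$. For large $T$ it gives
$$\mathbb P_1(S\in B)\le Ce^{-cT^2}+\frac{CT+\log2}{cT^2-\log C}.$$
Letting $T\to\infty$ shows that $\mathbb P_1(S\in B)=0$. The reverse implication is symmetric. □

*Proof of Theorem 3.* By (5), the bound (8) holds with $\kappa=2$ and $\delta\le Cn^{-\rho}$. Choose $d'>d_*\ge4$ with $\rho>\frac12-\frac2{d'}$, and then $\gamma$ with $d-\gamma<d'$.

Run the design with the labels $\widehat S_T$. Each call to the rule terminates a.s., by the argument of Section 2.2. The expected number of level-$j$ coefficients read is at most $CT\min(n,2^{d'j})$. By Lemma 1, the relative entropy is at most
$$CTn^{-2\rho}\sum_j2^{-4j}\min(n,2^{d'j})\le CTn^{1-4/d'-2\rho}.$$
Pinsker's inequality and Lemma 2 bound the total variation distance for the actual data by
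$$Ce^{-cT^2}+C\big(Tn^{1-4/d'-2\rho}\big)^{1/2}.$$
Let $n\to\infty$, and then $T\to\infty$. □

### A.2 Proof of Theorem 2

Here $d\ge2$, and we write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. By Kolmogorov's criterion, the paths are locally $C^{\nu'}$ for every non-integer $\nu'<\nu$. Fix $0<\beta<\min(\nu-1,1)$, and let $\|\cdot\|$ be the $C^{1+\beta}(\mathcal D)$ norm.

Call a line *rational* if it is parallel to an axis and meets $\mathcal D_0$. Bulinskaya's lemma [4] states that a $C^1$ process on an interval, with bounded marginal densities, a.s. has no zero at which its derivative vanishes. Hence a.s. all zeros of $Z$ along rational lines are simple.

The first lemma adapts local quadratic variations, as used in [2], to the zero set. Let $\Delta_w^p$ denote the forward difference of order $p$ and step $w$. Fix an integer $p\ge\nu+1$. Choose a non-integer $\nu'\in(1,\nu)$ and $\theta\in(0,1)$ such that $(1-\theta)(\nu'+\beta)>\nu$.

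**Lemma 3.** *Under either model, the following holds a.s., simultaneously for all interior zeros $x=(y,t)$ with $v=\partial_dZ(x)\ne0$. Let $u$ be the function whose graph is the zero set near $x$. As $h=2^{-j}\to0$, with $M=\lfloor h^{-\theta}\rfloor$,*
$$\frac1{Mh^{2\nu}}\sum_{l=0}^{M-1}\big(\Delta^p_{he_1}u(y+lhe_1)\big)^2\longrightarrow c_*\frac{(1+\partial_1u(y)^2)^\nu}{v^2},$$
*where $c_*=\int|e^{i\omega_1}-1|^{2p}|\omega|^{-2s}d\omega$.*

*Proof.* We first work along straight lines. For $x\in\mathcal D$ and $1\le|\tau|\le R$, put
$$G_l=h^{-\nu}\Delta^p_{h\tau}Z(x+lh\tau),\qquad0\le l<M.$$
Rescaling and dominated convergence give $\mathbb E_iG_l^2\to c_*|\tau|^{2\nu}$, uniformly. Bounding $f_i$ by $C|\omega|^{-2s}$ and integrating out the frequencies orthogonal to $\tau$ gives
$$\operatorname{var}_i\sum a_lG_l\le C\int_{\mathbb R}\Big|\sum a_le^{il\zeta}\Big|^2\frac{|e^{i\zeta}-1|^{2p}}{|\zeta|^{2\nu+1}}\,d\zeta\le C\sum a_l^2.$$
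The last step holds because the $2\pi$-periodization of the fraction is bounded.

By Gaussian concentration, $|G|/\sqrt M$ differs from $(c_*|\tau|^{2\nu})^{1/2}$ by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2M}$, for small $h$. Apply this on a net of mesh $h^{\nu+1}$ in $(x,\tau)$, whose size is polynomial in $1/h$. Borel–Cantelli and the local Lipschitz continuity of $Z$ show that, a.s., for every $R$,
$$|G|^2/M\to c_*|\tau|^{2\nu}\quad\text{uniformly in }(x,\tau).\tag{10}$$

Now fix a path and a zero $x$ as in the statement. Let $\Pi$ be the Taylor polynomial of $Z$ at $x$ of degree $\lfloor\nu'\rfloor$, and set $W=Z-\Pi$ and $H=h^{1-\theta}$. Within distance $O(H)$ of $x$, we have $W=O(H^{\nu'})$ and $\nabla W=O(H^{\nu'-1})$.

The zero set of $\Pi$ near $x$ is the graph of a smooth function $\tilde u$. Let $\ell$ be the affine approximation of $u$ at $y$. For $|y'-y|=O(H)$, we have $u(y')-\ell(y')=O(H^{1+\beta})$ and
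$$0=(v+O(H))\big(u(y')-\tilde u(y')\big)+W(y',u(y')).$$
Consequently,
$$v\big(u(y')-\tilde u(y')\big)=-W(y',\ell(y'))+O(H^{\nu'+\beta}).$$
Take differences of order $p$. They annihilate $\Pi$ along lines, and those of $\tilde u$ are $O(h^p)$. With $\tau=e_1+\partial_1u(y)e_d$, we obtain
$$vh^{-\nu}\Delta^p_{he_1}u(y+lhe_1)=-G_l+o(1),\tag{11}$$
uniformly in $l<M$. Combining (10) and (11) finishes the proof. □

**Lemma 4.** *Let $x_1,\dots,x_n$ have mutual distances at least $h$, where $h\le1$. Let $L=\sum_k\big(a_kZ(x_k)+b_kh\,\partial_dZ(x_k)\big)$ and $A=\sum_k(a_k^2+b_k^2)$. Then, with $c$ independent of $h$, $n$ and the points,*
$$\operatorname{var}_iL\ge ch^{2\nu}A,\qquad\operatorname{var}_1L\ge(1+ch^\kappa)\operatorname{var}_0L.$$

*Proof.* Put $F(\omega)=\sum_k(a_k+ib_kh\omega_d)e^{i\omega\cdot x_k}$, so that $\operatorname{var}_iL=\int|F|^2f_i$.

Using disjoint bumps of radius $h/2$, construct $\varphi$ with $\varphi(x_k)=a_k$ and $h\partial_d\varphi(x_k)=b_k$. It satisfies $\|\varphi\|_{H^q}^2\le Ch^{d-2q}A$, first for integers $q\ge0$ and then for real $q\geq0$ by interpolation. The functional $L$ takes the value $A$ at $\varphi$, so Cauchy–Schwarz yields
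$$\int|F|^2\langle\omega\rangle^{-2q}\ge ch^{2q-d}A.\tag{12}$$
Taking $q=s$ proves the first claim.

On any cube of side $1/h$, the integral of $|\sum a_ke^{i\omega\cdot x_k}|^2$ is at most $Ch^{-d}\sum|a_k|^2$. To see this, center the cube by changing the phases of the $a_k$. Then apply Plancherel to disjoint translates of a bump whose Fourier transform is at least $ch^d$ in modulus on the cube. Summing over cubes gives
$$\int_{|\omega|>1/h}|F|^2f_0\le Ch^{2\nu}A\sum_{m\in\mathbb Z^d}\langle m\rangle^{2-2s}\le Ch^{2\nu}A,$$
where the series converges because $\nu>1$.

By (12) with $q=s+\kappa/2$ and by (4), the right side is at most $Ch^{-\kappa}\int|F|^2g$. On $|\omega|\le1/h$, we have $f_0\le Ch^{-\kappa}g$. Thus $\operatorname{var}_0L\le Ch^{-\kappa}(\operatorname{var}_1L-\operatorname{var}_0L)$. □

Fix $R\ge1$. An *$r$-box* is a set $Q=B\times I$ in the interior of $\mathcal D$, where $B\subset\mathbb R^{d-1}$ is a cube of side $r$ and $I$ is an interval of length $6dR^2r$. Let $E_Q$ be the set of paths $z$ such that:

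- $\|z\|\le R$ and $\partial_dz\ge1/R$ on $Q$;
- $z<0$ on the bottom face of $Q$ and $z>0$ on its top face.

**Lemma 5.** *Let $(Z^0,Z^1)$ be any coupling of $\mathbb P_0$ and $\mathbb P_1$, with sign processes $S^0,S^1$. For fixed $R$, uniformly over $r$-boxes,*
$$\mathbb P(Z^0\in E_Q,\ Z^1\in E_Q,\ S^0=S^1)=o(r^d)\qquad(r\to0).$$

*Proof.* Constants may depend on $R$, and $r$ is taken small.

**Step 1: boundary data.** List the points $y_1,y_2,\dots$ of the dyadic grids of $B$ level by level, starting with the corners. Let $h_k$ be the mesh of the first grid containing $y_k$, so that $h_k\asymp rk^{-1/(d-1)}$. The first $k$ points are $h_k$-separated. For $k\ge2$, choose $k'<k$ with $|y_k-y_{k'}|\le\sqrt d\,h_k$. With $\eta_k=\exp(-h_k^{-\beta/2})$, we have
$$\sum_k\eta_k=o(r^d),\qquad\sum_kh_k^{2\kappa}=\infty.\tag{13}$$

On $E_Q$, the zero set in $Q$ is the graph of an $R^2$-Lipschitz function $u$. Set
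$$u_k=u(y_k),\quad x_k=(y_k,u_k),\quad v_k=\partial_dZ(x_k),\quad\mathbf b_n=(u_k,v_k)_{k\le n}.$$
Call such a vector *admissible* if all $v_k\ge1/R$, if $u_1\in I$, and if for $k\ge2$
$$u_k\in J_k:=\{t\in I:|t-u_{k'}|\le R^2\sqrt d\,h_k\}.$$
Paths in $E_Q$ give admissible vectors. By Lemma 3, on the event in the statement the two paths a.s. give the same $\mathbf b_n$, for every $n$.

For a deterministic vector $\mathbf b_n$ with positive $v_k$, let $\mathbb P_i^{\mathbf b_n}$ be the Gaussian conditional law given $Z(x_k)=0$ and $\partial_dZ(x_k)=v_k$ for $k\le n$. Let $q_i^n(\mathbf b_n)$ be the Gaussian density of these $2n$ variables at these values, multiplied by $\prod_kv_k$.

We use the weighted Kac–Rice formula [4, Theorem 6.4] for the map $\Psi(\mathbf t)=(Z(y_k,t_k))_{k\le n}$. This map is Gaussian and $C^1$, has nondegenerate values, and a.s. has only nondegenerate zeros. The formula reads
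$$\mathbb E\sum_{\Psi(\mathbf t)=0}F(\mathbf t,Z)=\int_{I^n}\mathbb E\big[F(\mathbf t,Z)|\det\Psi'(\mathbf t)|\ \big|\ \Psi(\mathbf t)=0\big]\,p_{\Psi(\mathbf t)}(0)\,d\mathbf t.$$
Both sides define finite measures on $I^n\times C^1(\mathcal D)$, so it extends from bounded continuous $F$ to nonnegative Borel $F$. On $E_Q$ there is exactly one zero in $I^n$. Hence
$$\mathbb P_i(E_Q,\ \mathbf b_n\in d\mathbf b)=q_i^n(\mathbf b)\,\mathbb P_i^{\mathbf b}(E_Q)\,d\mathbf b.\tag{14}$$

**Step 2: the mass of $q_i^n$.** Under $\mathbb P_i^{\mathbf b_k}$, write $Z=m+\tilde Z$, where $m$ is the conditional mean. Call $\mathbf b_k$ *$i$-regular* if $\|m\|\le h_{k+1}^{-\beta/2}$.

The unconditioned field is distributed as $\tilde Z$ plus an independent centered field. Jensen's inequality and Fernique's theorem thus give $\mathbb Ee^{c\|\tilde Z\|^2}\le C$, uniformly. Since $\|Z\|\le R$ on $E_Q$,
$$\mathbb P_i^{\mathbf b_k}(E_Q)\le\eta_{k+1}\quad\text{if }\mathbf b_k\text{ is not }i\text{-regular}.\tag{15}$$

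Let $\mathbf b_{k-1}$ be admissible and $i$-regular. Write $\pi_i(t,v)$ for the density of $(Z,\partial_dZ)(y_k,t)$ at $(0,v)$ under $\mathbb P_i^{\mathbf b_{k-1}}$. Then
$$q_i^k=q_i^{k-1}\,v_k\,\pi_i(u_k,v_k).$$

For $t\in J_k$, the point $(y_k,t)$ is within $Ch_k$ of $x_{k'}$. The conditional mean of $\partial_dZ(y_k,t)$ is therefore at least $1/R-Ch_k^{\beta/2}\ge1/(2R)$, and its conditional variance is at most $Ch_k^{2\beta}$. By Lemma 4, the conditional covariance matrix of the pair has determinant at least $ch_k^{4\nu}$. It follows that
$$\int_{J_k}\int_{-\infty}^0|v|\pi_i\,dv\,dt\le Ch_k^{-2\nu}e^{-ch_k^{-2\beta}}\le\eta_k.\tag{16}$$
By Rice's formula, the left side is the conditional expected number of downcrossings of zero on $J_k$. Upcrossings exceed downcrossings by at most one, so
$$N_i:=\int_{J_k}\int_0^\infty v\pi_i\,dv\,dt\le1+\eta_k.\tag{17}$$

Let $\mathcal G_i^n$ be the set of admissible $\mathbf b_n$ for which $\mathbf b_1,\dots,\mathbf b_{n-1}$ are $i$-regular. Since $\int q_i^1\le C|I|\le1$, iterating (17) gives $\int_{\mathcal G_i^n}q_i^n\le2$. Decompose according to the first index where regularity fails. Then (14) and (15) give
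$$\mathbb P_i(E_Q,\ \mathbf b_n\notin\mathcal G_i^n)\le2\sum_k\eta_k.\tag{18}$$

**Step 3: separation at one point.** Let $\mathbf b_{k-1}$ be admissible and regular for both models, and fix $t\in J_k$. As a function of $v$, $\pi_i(t,v)$ is proportional to a Gaussian density, with mean $m_i$ and variance $\sigma_i^2$. A conditional variance is a minimum of variances of linear combinations. Lemma 4 therefore gives $\sigma_1^2\ge(1+\epsilon)\sigma_0^2$, with $\epsilon=ch_k^\kappa\le1$.

Suppose first that $m_0\ge0$, and put $w=(v-m_0)/\sigma_0$. The probability measure proportional to $v\pi_0\,dv$ on $v>0$ has density at least $e^{-2}/\sqrt{2\pi}$ in the variable $w$ on $[1,2]$.

The function $\chi=\frac12\log(\pi_1/\pi_0)$ is quadratic in $w$, with $\chi''\ge\epsilon/4$. Its second differences of step $1/3$ are at least $\epsilon/36$. Hence $|\chi|\ge\epsilon/144$ on a subset of $[1,2]$ of measure at least $1/3$. Consequently, for some $c\le1/2$,
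$$\frac12\int_0^\infty v\big(\sqrt{\pi_0}-\sqrt{\pi_1}\big)^2dv\ge c\epsilon^2\int_0^\infty v\pi_0\,dv.$$

If instead $m_0<0$, then $\int_0^\infty v\pi_0\,dv\le\int_{-\infty}^0|v|\pi_0\,dv$. By (16), such $t$ contribute at most $\eta_k$ to $N_0$. Integrating over $t$ and using (17), we obtain
$$\int_{J_k}\int_0^\infty v\sqrt{\pi_0\pi_1}\,dv\,dt\le\frac{N_0+N_1}2-c\epsilon^2(N_0-\eta_k)\le1+\eta_k-c\epsilon^2.$$

**Step 4: iteration.** As in Kakutani's criterion [10], these bounds multiply. By (13),
$$\int_{\mathcal G_0^n\cap\mathcal G_1^n}\sqrt{q_0^nq_1^n}\le\prod_{k=2}^n\big(1+\eta_k-ch_k^{2\kappa}\big)\longrightarrow0.$$
By (14), on the event in the statement the common vector $\mathbf b_n$ has density at most $\min(q_0^n,q_1^n)\le\sqrt{q_0^nq_1^n}$. Using (18) and letting $n\to\infty$, the event has probability at most $4\sum_k\eta_k=o(r^d)$. □

*Proof of Theorem 2.* Suppose that the sign laws are not orthogonal on $\mathcal M$. Couple them maximally, and then draw each field conditionally on its signs. With positive probability, $S^0=S^1$ and this process is not constant.

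On this event, join two points of $\mathcal D_0$ of opposite signs by segments of rational lines. One segment contains a simple zero $x$ of $Z^0$. As the signs agree, $x$ is also a simple zero of $Z^1$ on that line, crossed in the same direction.

The assumptions are invariant under permutations and reflections of coordinates. We may thus fix $R$ so that, with positive probability, $S^0=S^1$, both $\|Z^i\|\le R$, and some common zero $x$ satisfies
$$\partial_dZ^i(x)\ge2/R\quad(i=0,1),\qquad\operatorname{dist}(x,\partial\mathcal D)\ge1/R.$$

Let $Q$ be the $r$-box centered at a point of $r\mathbb Z^d$ nearest to $x$. For small $r$, both paths satisfy $\partial_dZ^i\ge1/R$ on $Q$. On the middle horizontal section of $Q$, we have $|Z^i|\le2\sqrt d\,Rr$. Moving to the top or bottom face changes $Z^i$ by at least $3dRr$. Hence both paths lie in $E_Q$.

There are $O(r^{-d})$ such boxes. By Lemma 5, our event has probability $o(1)$ as $r\to0$, which is a contradiction. □

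### A.3 Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* In Parts 1 and 2, the two laws of $(U,S)$ are equivalent, by Corollary 1 and by the Cameron–Martin theorem respectively. A consistent estimator would converge along a subsequence, a.s. on $\mathcal M$, to two different constants. This is impossible because $\mathcal M$ has positive probability.

For Part 3, consider a pair with a wrong range. Its likelihood ratio against the true pair converges a.s. to the density of the absolutely continuous part of its law on the infinite data sequence. These data determine $S$, so Corollary 1 shows that the limit vanishes on $\mathcal M$. Since there are finitely many pairs, every wrong range is eventually rejected. □

*Proof of Proposition 1.* Suppose that orthogonality fails, and couple the fields as in the proof of Theorem 2. After permuting coordinates, with positive probability the paths have the same signs and two common simple zeros $x,x'$ on rational lines parallel to $e_d$, such that
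$$x_1=x_1',\qquad x_d\ne x_d'.$$
Indeed, on $\mathcal T$ we take two zeros on the same line. For $d\ge3$, we take one zero and shift its line by a small rational multiple of $e_2$. The two zeros a.s. have different heights, since a $C^1$ process from an interval to $\mathbb R^2$ with bounded densities a.s. avoids the origin [4, Proposition 6.11].

Let $u,u'$ describe the common zero set near $x,x'$. Define $G,G'$ as in Lemma 3, with $\nu=5/2$ and $p=4$, for directions $\tau=e_1+ae_d$ and $\tau'=e_1+a'e_d$. For the moment, treat $x,x',a,a'$ as deterministic.

We can write $k(t)=k_0(t)+|t|^5k_1(t)$, with $k_0,k_1$ smooth and $k_1(0)=-1/45$. The coefficients $(c_m)=(1,-4,6,-4,1)$ of a fourth difference satisfy $\sum c_mc_{m'}|m-m'|^5=-160$. Smooth terms contribute $O(h^8)$ to a covariance of fourth differences. In the cross-covariance, the factor for coordinate $d$ is smooth, because $x_d\neq x'_d$. Therefore, with $c_\alpha=32\alpha^5/9$,
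$$\mathbb EG_l^2\to c_\alpha(1+|a|^5),\quad\mathbb EG_l'^2\to c_\alpha(1+|a'|^5),\quad\mathbb EG_lG_l'\to c_\alpha k_\alpha(x-x').$$
These limits are uniform in $l<M$ and on compact sets of parameters with $x_1=x'_1$ and $x_d\ne x'_d$.

Within $G$ or $G'$, covariances at lags above $4$ are $O(h^3)$. The covariance matrices of $G$, $G'$ and $G+G'$ thus have bounded operator norms. The argument for (10) gives a.s. locally uniform convergence of $|G|^2/M$, $|G'|^2/M$ and $G\cdot G'/M$ to the three limits above.

By uniformity, we may now use the random zeros and their slopes $a=\partial_1u(y)$ and $a'=\partial_1u'(y')$. Relation (11) still holds, as the paths are $C^{\nu'}$ for $\nu'<5/2$. The absolute cosine of the angle between the vectors of fourth differences of $u$ and $u'$ therefore tends to
$$\frac{k_\alpha(x-x')}{\sqrt{(1+|a|^5)(1+|a'|^5)}}.$$
The two paths share $u$ and $u'$, but this expression is strictly decreasing in $\alpha$. This is a contradiction. □

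## B The wavelet covariance bound

We prove (8) by the usual almost-diagonal argument. Let $j\le j'$ and $n=j'-j$, and let $\psi,\psi'$ generate the two wavelets. A change of variables gives
$$K_{\lambda\lambda'}=2^{\nu n}\int2^{2sj}g(2^j\omega)\,\widehat\psi(\omega)\,\overline{\widehat{\psi'}(2^{-n}\omega)}\,e^{-i2^j\omega\cdot(x_\lambda-x_{\lambda'})}\,d\omega.$$
Put $A=2d+2$, and fix an integer $B\ge A+\nu+\kappa$. For $|a|\le A$, condition (3) gives
$$\big|\partial^a[2^{2sj}g(2^j\omega)]\big|\le C_a2^{-\kappa j}(4^{-j}+|\omega|^2)^{-(2s+\kappa+|a|)/2}.$$

When $n>0$, the moments of $\psi'$ vanish, so for $N\ge B$
$$\big|\partial^a[\widehat{\psi'}(2^{-n}\omega)]\big|\le C2^{-Bn}\langle\omega\rangle^B.$$
For $n=0$ this bound is immediate. Finally, $|\partial^a\widehat\psi|\le C\langle\omega\rangle^{-N}$, and for $j\ge1$ we also have $|\partial^a\widehat\psi|\le C|\omega|^{N-A}$ near zero.

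For $N$ large, every derivative of order at most $A$ of the non-oscillating part of the integrand thus has $L^1$ norm at most $C(\max_{|a|\le A}C_a)\,2^{-\kappa j-Bn}$. Integrating by parts yields
$$|K_{\lambda\lambda'}|\le C\Big(\max_{|a|\le A}C_a\Big)2^{-\kappa j'}2^{-An}\big(1+2^j|x_\lambda-x_{\lambda'}|\big)^{-A},$$
which is (8). □
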